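# Tight Bound of Diversity Forecasting for Random-Order Diversification

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-min diversification asks for $k$ points of a pool whose smallest pairwise distance is as large as possible. The greedy max-min (GMM) algorithm attains the factor 2, but it needs the whole pool. We ask how early the outcome is known when the pool arrives in random order.

We show that, in any metric space, the first $O(\log(1/\varepsilon)/\log k)$ fraction of the stream determines the optimal diversity of the whole pool within the factor 2, with high probability and up to a relative slack $\varepsilon$ in $k$. For small $\varepsilon\ge k^{-1/2}$, a fraction of this order is necessary for every finite factor. For a factor below 2, no fixed fraction less than one suffices once $\varepsilon$ is a small enough constant. The proof rests on an exact identity: on every graph, the random greedy independent set grows in expectation like the number of species seen in a fractional population.

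As an application, we select items *irrevocably* from a random-order stream. For every fixed $\gamma>0$, the factor $2+\gamma$ is attained with $(1-o(1))k$ items. For every factor of at least 16, the optimal number of missing items is $\Theta(k/\log k)$.

## 1 Introduction

Search engines, recommender systems and notification services should not present several nearly identical items. The same concern arises when one asks how many different outputs a generative sampler can produce. Both are commonly formalized as follows.

**Definition 1 (Diversification problem).** Let the pool $V$ be a multiset of $N\ge k$ points in a metric space with distance $d$. The diversity $\mathrm{div}(S)$ of $S\subseteq V$ is the smallest distance between two of its elements, and is $\infty$ if $|S|<2$. The optimal diversity is
$$d^*_k=\max_{S\subseteq V,\ |S|=k}\mathrm{div}(S).$$

GMM finds a set of diversity at least $d_k^*/2$, and a better factor is NP-hard to obtain [1, 2]. For pools that change over time, Drosou and Pitoura [3] proposed the incremental cover tree (ICT). Marienwald, Pronobis, Müller and Nakajima [4] proved that its GMM-based variants have worst-case factor exactly 6 for base 2. They pointed out that the result depends on the insertion order, and left its typical behavior open. They also suggested using dynamic diversification to assess generative samplers.

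Later methods reach the factor $2+\varepsilon$, for insertions in any metric [5] and for insertions and deletions in doubling metrics [6]. However, all these methods describe only the points that have already arrived, and they rely on being able to revise their answer. To assess a sampler, we want to know what a much longer run would produce. A notification service cannot withdraw an item, so it must know early how much diversity it can demand.

In this paper we show that, under random order, a vanishing part of the stream answers both questions.

- We determine the form of the expected growth curve of a greedy net, and of every ICT layer (Theorem 1).
- We forecast $d_k^*$ within the factor 2, up to a slack $\varepsilon$ in $k$, from an $O(\log(1/\varepsilon)/\log k)$ fraction of the stream (Theorems 2 and 3). The fraction does not depend on $N$, the dimension or the aspect ratio.
- We show that the factor is optimal, and that the order of the fraction is optimal for small $\varepsilon\ge k^{-1/2}$ (Theorems 4 and 5).
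- We obtain irrevocable selection with factor $2+\gamma$ and $(1-o(1))k$ items (Theorem 6), and a clusterability test for independent samples that uses $o(k)$ of them at fixed accuracy (Corollary 1).

For $N=O(k)$ and fixed $\varepsilon$, the forecast asserts the existence of almost $k$ mutually distant points after seeing only $O(k/\log k)$ points. All results are asymptotic in $k$, and the constants are large.

## 2 Background

Every element of $V$ receives an independent arrival time, uniform on $[0,1]$. An algorithm sees the arrival times and pairwise distances of the elements that have arrived. It may be randomized, and in our lower bounds it may know $N$. A randomly ordered stream of known length fits this model, since we can sort $N$ uniform numbers and attach them to its positions. Logarithms are natural, and $k_\varepsilon=\lceil(1-\varepsilon)k\rceil$.

**Definition 2 (Forecast).** A number $\hat d$ is an $(\alpha,\varepsilon)$-forecast if
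$$d_k^*/\alpha\ \le\ \hat d\ \le\ d^*_{k_\varepsilon}.$$

For $\varepsilon=0$, this is the guarantee on the value of an $\alpha$-approximate solution. Some slack is unavoidable, because one unseen point can change $d_k^*$ by an arbitrary factor.

### 2.1 Greedy Max-Min (GMM) Algorithm

GMM starts from any element and repeatedly picks a remaining element farthest from those already picked.

**Proposition 1 [1, 2].** For every $k$, the first $k$ picks have diversity at least $d_k^*/2$.

### 2.2 Greedy Nets and Incremental Cover Trees

The *greedy process* on a graph accepts an arriving vertex if it has no accepted neighbor. We write $K(u)$ for the number of vertices accepted by time $u$.

If two points are adjacent when their distance is at most $r$, the final set $T$ is an *$r$-net*: its points are more than $r$ apart, and every point of $V$ is within $r$ of it. By the pigeonhole principle, every $r$-net satisfies
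$$|T|\ge k\ \Rightarrow\ d_k^*>r,\qquad |T|<k\ \Rightarrow\ d_k^*\le 2r. \tag{1}$$

An ICT with base $b>1$ couples such processes over all scales [3, 7]. It has nested layers $C_i\subseteq C_{i-1}$. An arriving point $x$ joins $C_i$ if and only if $d(x,C_l)>b^l$ for all $l\le i$. Here and below, $d(x,\emptyset)=\infty$.

### 2.3 Unseen Species

If all distances are 0 or 1, the pool splits into species, and the task is to count them. With $\varphi_j$ species of multiplicity $j$, the expected number seen by time $u$ is
$$\sum_{j\ge1}\varphi_j\bigl(1-(1-u)^j\bigr). \tag{2}$$
Extrapolating this curve is a classical problem [8], and a logarithmic saving in the sample size is possible [9, 10]. Wu and Yang [11] showed that additive error $\varepsilon N$ takes $\Theta(N\log(1/\varepsilon)/\log N)$ samples, for small $\varepsilon\ge N^{-1/2+\delta}$. Recent extensions treat set-valued observations [12] and Good–Turing estimation with similar labels [13].

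Diversification differs from these problems in that closeness is not transitive. There are no species to count, and whether a point is accepted can depend on a long chain of earlier decisions.

## 3 Theoretical Analysis

Despite these dependencies, formula (2) remains exactly valid.

**Theorem 1.** For every graph on $N$ vertices there are real numbers $\varphi_1,\dots,\varphi_N\ge0$ with $\sum_j j\varphi_j=N$ such that
$$F(u):=\mathbb E K(u)=\sum_{j=1}^N\varphi_j\bigl(1-(1-u)^j\bigr)\qquad(0\le u\le1).$$
The same holds for the expected size of each layer of an ICT built on $N$ distinct points.

The proof is in Appendix A. We consider the probability that a given set of vertices is still unblocked. Its derivative is minus a sum of probabilities of the same kind, so the derivatives of $F$ alternate in sign. Expanding at $u=1$ gives the claim. For graphs, these rate equations are classical in random sequential adsorption, where they yield series expansions at time zero [14, 15]. We use their signs at the end of the process.

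For example, the path on three vertices has $(\varphi_1,\varphi_2,\varphi_3)=(1,0,2/3)$. The population is therefore fractional, and it need not correspond to a partition of the vertices.

Theorem 1 concerns the mean, and $K(1)$ need not be close to its mean. On an unbalanced complete bipartite graph, for instance, the first arrival decides the outcome. Nevertheless, the beginning of a run predicts the end of that same run. From now on, $c_0$ is a sufficiently large absolute constant, and we use the condition
$$k\ge2,\qquad 0<\varepsilon\le\tfrac12,\qquad c_0\frac{\log(1/\varepsilon)}{\log k}\le p\le1. \tag{3}$$

**Theorem 2.** Assume (3). There are explicit times $u_0,\dots,u_L\in[0,p]$ and weights $a_0,\dots,a_L$, depending only on $p$ and $\varepsilon$, with the following property. On every graph, $\hat K=\sum_i a_iK(u_i)$ satisfies
$$|\hat K-K(1)|\le\varepsilon\max\{K(1),k\}$$
with probability at least $1-k^{-10}$.

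The proof is in Appendix B. We condition on the run up to time $p/2$. The vertices that can still be accepted then induce a graph of small degree, on which the process is concentrated. We apply Theorem 1 to that graph and extrapolate with a polynomial.

By (1), it remains to find the radius at which the predicted net size falls below $k$. Starting with GMM keeps the number of relevant radii independent of $N$.

> **Algorithm 1: Diversity Forecast**
>
> 1. Let $S$ be the elements that arrive by time $p/2$. Run GMM on $S$ for $\min\{k,|S|\}$ picks. Let $\rho$ be their diversity if $|S|\ge k$, and 0 otherwise.
> 2. For $r\ge\rho$, let $S_r$ be the shortest prefix of the picks that covers $S$ within distance $r$.
> 3. Until time $p$, run the greedy process with radius $r$ on the later elements $x$ with $d(x,S_r)>r$. Let $\hat K_r$ be its estimate from Theorem 2 with parameters $(\varepsilon/4,p/2)$, after rescaling $[p/2,1]$ to $[0,1]$.
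> 4. Return the smallest $r\ge\rho$ with $|S_r|+\hat K_r<(1-\varepsilon/2)k$, or 0 if there is none.

Only $\rho$ and the observed distances need to be tried, so the running time is polynomial in $k$ and the number of observed elements.

**Theorem 3.** Assume (3). For every pool in every metric space, Algorithm 1 returns a $(2,\varepsilon)$-forecast at time $p$ with probability at least $1-1/k$.

The proof is in Appendix C. With high probability, only $k^{O(1)}$ different graphs occur in step 3. Theorem 2 then holds for all radii at once, and (1) gives both sides of the guarantee.

## 4 Tightness of Performance Bounds

We now ask whether a worse factor would allow an earlier forecast, and whether a longer wait would allow a better factor. We call a forecast *impossible at time $p$* if no algorithm, whatever its running time, produces it at that time with probability at least $2/3$ on every pool.

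**Theorem 4.** There is $\varepsilon_0>0$ such that, for all large $k$, all $\alpha\ge1$ and all $k^{-1/2}\le\varepsilon\le\varepsilon_0$, an $(\alpha,\varepsilon)$-forecast is impossible at time $\log(1/\varepsilon)/(8\log k)$.

This obstruction is already present for exact duplicates, and it is a form of the known lower bound for counting species [10, 11]. Appendix D gives a proof in our model, because Section 5 reuses the construction. Together with Theorem 3, it shows that at factor 2 an arbitrary metric costs only a constant multiple of the fraction needed for exact duplicates.

Below factor 2, the geometry matters.

**Theorem 5.** Let $1\le\alpha<2$.

(a) For every $p<1$ there is $\varepsilon>0$ such that, for all large $k$, an $(\alpha,\varepsilon)$-forecast is impossible at time $p$.

(b) For every $\varepsilon\in(0,1)$ there is $p>0$ for which the same conclusion holds.

The proof is in Appendix D.3. We compare two copies of a graph with its bipartite double cover, a standard device in lower bounds for local algorithms. The two pools have different optimal diversity, but they look identical until a whole cycle has been touched. Long subdivided edges prevent this even when 99% of the pool has arrived.

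Thus the factor 2, which is the computational limit of diversification, is also the statistical limit of forecasting from a vanishing fraction.

## 5 Application to Notification Services and Samplers

### 5.1 Irrevocable Selection

An *irrevocable rule* accepts or rejects each element on arrival, and accepts at most $k$ elements. Rules of this kind were studied by Kalogeratos, Zhao and Fekom [16]. We know of no earlier constant-factor guarantee with $(1-o(1))k$ items in general metrics.

**Theorem 6.** The following statements hold for large $k$, in arbitrary metric spaces and under random order.

(a) For $0<\gamma\le1$, an irrevocable rule accepts, with probability $1-o(1)$, a set of diversity at least $d_k^*/(2+\gamma)$ and size
$$k-O\!\left(\frac{k\log\log k}{\gamma\log k}\right).$$

(b) An irrevocable rule accepts, with probability $1-o(1)$, a set of diversity at least $d_k^*/16$ and size $k-O(k/\log k)$.

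(c) For any $\alpha\ge1$, no irrevocable rule accepts, with probability at least $2/3$ on every pool, a set of diversity at least $d_k^*/\alpha$ and size at least $k-k/(200\log k)$.

The proof is in Appendix E. The rule in (a) forecasts its own final size, and lowers its radius only when this forecast proves the radius to exceed $d_k^*/2$. The rule in (b) starts accepting while its forecasts are still being refined. For (c), a rule must reject mutually close items until it knows that they will be needed, and it cannot know this before a time of order $1/\log k$.

### 5.2 Generative Samplers

Independent outputs of a sampler are in random order given their multiset. For fixed $\varepsilon$, Theorem 3 therefore forecasts the diversity of a run that is $\Omega(\log k)$ times longer than the observed one. We can also test the output distribution itself.

**Corollary 1.** Let $\mu$ be a distribution on a metric space, and let $k\ge2$, $r\ge0$ and $0<\varepsilon\le1/2$. With
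$$O\!\left(\frac{k\log(1/\varepsilon)}{\varepsilon\log k}\right)$$
independent samples, one can distinguish the following cases with probability at least $2/3$:

- $\mu$ is concentrated on $k$ sets of diameter at most $r$;
- every union of $k$ closed balls of radius $r$ misses mass more than $\varepsilon$.

The proof is in Appendix F. The tester of Alon, Dar, Parnas and Ron [17] for general metrics uses $O(k/\varepsilon)$ samples. Corollary 1 improves this whenever $\varepsilon=k^{-o(1)}$, at the price of two-sided error. It matches the bound of Ferreira Pinto and Harms [18] for the special case of exact duplicates.

## 6 Conclusion

Under random order, greedy nets and cover tree layers grow in expectation like species counts. For greedy nets, this lets a short initial segment predict the rest of the run. We obtained forecasts with the factor of GMM, up to a small slack in $k$, together with matching lower bounds. These forecasts allow almost $k$ items to be selected irrevocably with almost the same factor.

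Three questions remain open. For ICT layers we proved the identity for the mean, but no analogue of Theorem 2. For irrevocable selection with a factor between 2 and 16, our bounds on the missing items differ by $\log\log k$. Finally, our results do not cover deletions or correlated streams, such as the MCMC sequences in [4].

## Appendix A: Proof of Theorem 1

### A.1 Graphs

Let $A$ be a set of vertices of $G$, and run the greedy process on $G-A$. Call $A$ *free* as long as no accepted vertex is adjacent in $G$ to a vertex of $A$. Let $P_A(u)$ be the probability that $A$ is free at time $u$. Conditioning on the set of arrived vertices shows that $P_A$ is a polynomial of degree at most $N-|A|$.

Freeness is lost at most once, when a neighbor $z\notin A$ of $A$ is accepted. Given that $z$ arrives at time $v$, the process before $v$ is the process on $G-(A\cup\{z\})$. The arrival of $z$ ends the freeness of $A$ exactly when $A\cup\{z\}$ is free in that process. Summing over these neighbors gives
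$$1-P_A(u)=\sum_z\int_0^uP_{A\cup\{z\}}(v)\,dv,\qquad\text{hence}\qquad P_A'=-\sum_zP_{A\cup\{z\}}. \tag{4}$$
By induction on $j$, we have $(-1)^jP_A^{(j)}\ge0$ on $[0,1]$ for every $A$.

A vertex $x$ arriving at time $v$ is accepted with probability $P_{\{x\}}(v)$. Thus $F'=\sum_xP_{\{x\}}$, and
$$\varphi_j:=(-1)^{j-1}F^{(j)}(1)/j!\ \ge\ 0\qquad(j\ge1).$$
Taylor's formula gives $F(u)=F(1)-\sum_{j=1}^N\varphi_j(1-u)^j$. Now $F(0)=0$ yields $F(1)=\sum_j\varphi_j$, and $F'(0)=N$ yields $\sum_jj\varphi_j=N$.

### A.2 Cover Trees

Let $A$ now consist of pairs $(x,i)$ with distinct points $x$, and build the tree from the other points. Call $A$ free if $d(x,C_l)>b^l$ for all $(x,i)\in A$ and all $l\le i$.

For a point $z$ not occurring in $A$, let $l(z)$ be the smallest $l$ such that some $(x,i)\in A$ has $l\le i$ and $d(x,z)\le b^l$. If there is no such $l$, then $z$ cannot end the freeness of $A$. Otherwise the minimum exists, since distances are positive.

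By nesting, $z$ ends the freeness of $A$ exactly when $A$ is free and $z$ joins $C_{l(z)}$. Hence (4) holds with $A\cup\{(z,l(z))\}$ in place of $A\cup\{z\}$. The expected size of $C_i$ has derivative $\sum_xP_{\{(x,i)\}}$, and the rest of the argument is unchanged. ∎

## Appendix B: Proof of Theorem 2

### B.1 Extrapolation

As in [11], we exploit that the multiplicities $j$ are integers.

**Lemma 1.** Let $0<\theta\le1$ and $0<\eta\le1/2$. Put
$$J=\lceil\log(1/\eta)\rceil,\quad M=\lceil30/\theta\rceil,\quad L=JM,\quad h=\theta/L,\quad v_i=1-e^{-ih}.$$
Then $v_0,\dots,v_L\in[0,\theta]$. There are weights with $\sum_{i=0}^La_i=1$ and $\sum_i|a_i|\le6^L$ such that every $F$ as in Theorem 1 satisfies
$$\Bigl|\sum_ia_iF(v_i)-F(1)\Bigr|\le\eta F(1).$$

*Proof.* Let $T_M$ be the Chebyshev polynomial of degree $M$, and define
$$R(y)=\frac{1-T_M(y)}{M^2(1-y)},\qquad q(y)=\prod_{l=1}^JR(y)\frac{y-e^{-lh}}{1-e^{-lh}}=\sum_{i=0}^La_iy^i.$$
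Since $T_M(1)=1$ and $T_M'(1)=M^2$, the function $R$ is a polynomial of degree $M-1$, and $R(1)=q(1)=1$. By Theorem 1,
$$\sum_ia_iF(v_i)=\sum_j\varphi_j\bigl(1-q(e^{-jh})\bigr).$$
As $\varphi_j\ge0$, it suffices to show $|q(e^{-jh})|\le\eta$ for all $j\ge1$.

The value is zero for $j\le J$. For $j>J$ and $y=e^{-jh}$, we use
$$|R(y)|\le\frac2{M^2(1-y)},\qquad|y-e^{-lh}|\le1-y,\qquad1-e^{-lh}\ge lh/2.$$
With $J!\ge(J/e)^J$ and $4e^2<30$, these give
$$|q(y)|\le\frac1{J!}\Bigl(\frac4{M^2h}\Bigr)^J\le\Bigl(\frac{4e}{M\theta}\Bigr)^J\le e^{-J}\le\eta.$$

Write $\|\cdot\|$ for the sum of the absolute values of the coefficients. The Chebyshev recurrence gives $\|T_M\|\le3^M$. The $M$ coefficients of $M^2R$ are partial sums of those of $1-T_M$, so $\|R\|\le3^M$. The linear factors of $q$ contribute at most $(4/h)^J/J!\le(4eM/\theta)^J\le M^{2J}\le2^L$. Hence $\|q\|\le6^L$. ∎

### B.2 Concentration

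**Lemma 2.** Suppose a graph has at most $m$ vertices, and every closed neighborhood has at most $D\ge1$ vertices. Then, for all $u$ and $\lambda>0$,
$$\Pr\bigl(|K(u)-F(u)|\ge2\lambda\bigr)\le4\exp\bigl(-\lambda^2/(8mD^2)\bigr).$$

*Proof.* Let $g(G)$ be the expected final size of the greedy process on $G$. We first show that
$$|g(G)-g(G-x)|\le1. \tag{5}$$
This also follows from [19]. We use induction on the number $n$ of vertices, run both processes in the same order, and condition on the first vertex $z$ of $G$. Write $\Gamma[z]$ for its closed neighborhood.

- If $z=x$, the expected difference is $1+g(G-\Gamma[x])-g(G-x)$. By induction, its absolute value is at most $1+\deg x$.
- If $z$ is adjacent to $x$, the two processes coincide.
- Otherwise, induction applied to $G-\Gamma[z]$ bounds the absolute expected difference by 1.

The average is at most $\bigl((1+\deg x)+(n-1-\deg x)\bigr)/n=1$, which proves (5).

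Let $X$ be the set of vertices arrived by time $u$. By (5) and McDiarmid's inequality, $g(G[X])$ deviates from its mean $F(u)$ by at least $\lambda$ with probability at most $2e^{-2\lambda^2/m}$.

Given $X$, the process on $G[X]$ repeatedly picks a uniform remaining vertex and deletes its closed neighborhood. The number of picks plus $g$ of the remaining graph is a martingale from $g(G[X])$ to $K(u)$. It has at most $m$ steps, each of size at most $1+D\le2D$ by (5). Azuma's inequality completes the proof. ∎

### B.3 The Estimator

Take the weights of Lemma 1 with $\theta=p/2$ and $\eta=\varepsilon/4$. Put $u_i=p/2+(1-p/2)v_i\le p$.

Condition (3) forces $k\ge2^{c_0}$, so $k$ is as large as we need. It also gives $p\ge1/\log k$ and $L\le305\log(1/\varepsilon)/p\le(305/c_0)\log k$. For large $c_0$, therefore,
$$6^L\le k^{0.1},\qquad\varepsilon\ge k^{-0.1},\qquad p/4\ge k^{-0.01}.$$

Call a vertex *live* if it has not arrived and has no accepted neighbor. Let $H$ be the graph induced by the live vertices at time $p/2$. Given the past, the rest of the run is the greedy process on $H$ with rescaled time. Since $\sum_ia_i=1$,
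$$\hat K-K(1)=\sum_ia_iK_H(v_i)-K_H(1). \tag{6}$$

Fix an integer $n\ge k$, and put $m=n^{1.1}$ and $D=n^{0.1}$. The live set only shrinks. Given the past, each live vertex arrives, and is accepted, at rate $1/(1-u)\ge1$. We bound three events. The second bound is the usual degree reduction for random greedy [20].

1. *$K(p)<n$, but more than $m$ vertices are live at time $p/4$.* While more than $m$ vertices are live, the acceptances dominate a Poisson process of rate $m$. The probability is at most $\Pr(\mathrm{Poisson}(n^{1.09})<n)\le e^{-n}$.

2. *At most $m$ vertices are live at time $p/4$, but $H$ has a closed neighborhood larger than $D$.* A live vertex with more than $D$ live vertices in its closed neighborhood stops being live at rate at least $D$. It would have to survive in this state throughout $[p/4,p/2]$. The probability is at most $me^{-Dp/4}\le me^{-n^{0.09}}$.

3. *$H$ satisfies the hypotheses of Lemma 2, but $|K_H-F_H|\ge2n^{0.7}$ at one of the times $v_0,\dots,v_L,1$.* The probability is at most $4(L+2)e^{-n^{0.1}/8}$.

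The sum of these bounds is at most $n^{-12}$. Hence, with probability at least $1-k^{-10}$, none of the events occurs for any $n\ge k$.

In that case, take $n=\max\{k,K(p)+1\}\le2\max\{k,K(1)\}$. Equation (6) and Lemma 1 give
$$|\hat K-K(1)|\le2n^{0.7}(6^L+2)+\tfrac\varepsilon4K(1)\le\tfrac\varepsilon4\bigl(n+K(1)\bigr)\le\varepsilon\max\{k,K(1)\}.\qquad∎$$

## Appendix C: Proof of Theorem 3

We take $c_0$ at least six times the constant needed in Appendix B, so that Theorem 2 applies with $(\varepsilon/4,p/2)$. GMM chooses its first element and breaks ties by independent random labels, on which we condition.

### C.1 Number of Radii

For $r\ge\rho$ we have $|S_r|\le k-1$. Indeed, if $|S|\ge k$, then $\rho$ is the radius within which the first $k-1$ picks cover $S$. The points of $S_r$ are more than $r$ apart, because no shorter prefix covers $S$ within $r$.

Let $B_x$ be the event that $x$ is among the first $k$ picks of GMM on $S\cup\{x\}$. Let $U$ be the set of all $x\in V\setminus S$ for which $B_x$ holds. The event $B_x$ is independent of whether $x\in S$. As in the sampling lemma of [21],
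$$\frac p2\sum_x\Pr(B_x)=\mathbb E\min\{k,|S|\}\le k.$$
Hence $\mathbb E|U|\le2k/p\le k^2/2$, and $|U|\le k^3$ with probability at least $1-1/(2k)$.

Every $x$ with $d(x,S_r)>r$ for some $r\ge\rho$ lies in $U$. To see this, note that GMM on $S\cup\{x\}$ follows GMM on $S$ until it picks $x$. If it has picked all of $S_r$ but not $x$, then $x$ is strictly the farthest element and is picked next.

Consequently, $S_r$ and the graph of step 3 change only when $r$ crosses a distance between two elements that are picks or lie in $U$. If $|U|\le k^3$, there are at most $4k^6$ possibilities, all determined by $S$.

### C.2 Bound on the Forecast

Let $Z_r=|S_r|+K_r(1)$, which is the size of an $r$-net of $V$, and let $\hat Z_r=|S_r|+\hat K_r$. We apply Theorem 2 conditionally on $S$ and take a union bound. With overall probability at least $1-1/k$,
$$|\hat Z_r-Z_r|\le\tfrac\varepsilon4\max\{Z_r,k\}\qquad\text{for all }r\ge\rho.$$
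Assume this event. The function $\hat Z_r$ is a right-continuous step function of $r$, and $Z_r=1$ for large $r$. Hence the minimum $\hat d$ in step 4 exists.

If $Z_{\hat d}\ge k$, then $\hat Z_{\hat d}\ge(1-\varepsilon/4)k$, contrary to step 4. Thus $Z_{\hat d}<k$, and (1) gives $d_k^*\le2\hat d$.

If $\hat d=\rho$, then $\hat d\le d_k^*\le d^*_{k_\varepsilon}$. Otherwise, every $r\in[\rho,\hat d)$ has $\hat Z_r\ge(1-\varepsilon/2)k$, and hence $Z_r\ge k_\varepsilon$. By (1), $d^*_{k_\varepsilon}>r$. Letting $r$ tend to $\hat d$ completes the proof. ∎

## Appendix D: Tightness of the Proven Bounds

The *view* at time $p$ is everything an algorithm has observed by then. We write TV for total variation distance.

### D.1 Two Pools of Duplicates

The function $W$ below is of the type used in lower bounds for population recovery [22, 23].

**Lemma 3.** Let $\beta\ge1$, $\kappa=e^{-\beta}/(9\beta)$ and $0<p<1$, with $\beta(1/p-1)\ge2\log k$. There are two random pools $V_0,V_1$ of the same fixed size, on $k$ locations at mutual distance 1, such that:

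- $V_1$ occupies every location;
- $V_0$ occupies location $k$, and leaves each other location empty independently with probability $\kappa$;
- the views at time $p$ have TV at most $2/k$, even if the locations are revealed.

*Proof.* On the open unit disc, define
$$W(z)=(1-z)^2\exp\Bigl(-\beta\frac{1+z}{1-z}\Bigr)=\sum_{j\ge0}w_jz^j.$$
For $0<t\le1$, put $W_t(z)=W(\zeta)$ with $\zeta=1-t+tz$. Then
$$\mathrm{Re}\frac{1+\zeta}{1-\zeta}=\mathrm{Re}\frac2{t(1-z)}-1\ge\frac1t-1.$$
With $E=e^{-\beta(1/t-1)}$, this gives $|W_t(0)|\le E$ and $|W_t'|\le(4+2\beta)E\le6\beta E$. Applying the Cauchy–Schwarz inequality and Parseval's identity to the coefficients, we get
$$\|W_t\|\le|W_t(0)|+\frac\pi{\sqrt6}\sup|W_t'|\le9\beta e^{-\beta(1/t-1)}. \tag{7}$$

In particular, $\sum_j|w_j|\le9\beta$. Letting $z\to1$ along the real axis gives $\sum_jw_j=0$. Hence the positive and negative parts of $w/(9\beta)$ have equal mass, at most $1/2$.

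Complete these two parts to probability distributions $P$ and $Q$ by adding the same mass at $j=1$. Then $P-Q=w/(9\beta)$, $P(0)=\kappa$ and $Q(0)=0$. Draw the multiplicities of the first $k-1$ locations independently, from $P$ for $V_0$ and from $Q$ for $V_1$.

At one location, the generating functions of the number of arrivals by time $p$ differ by $W_p/(9\beta)$. By (7), their TV is at most $k^{-2}$. Over the $k-1$ locations it is at most $1/k$.

Finally, cap each multiplicity at $\lfloor N/k\rfloor$, and fill location $k$ so that the total is $N$. As $N\to\infty$, the cap has an effect with probability tending to zero. Also, $\mathrm{Bin}(N-x,p)$ and $\mathrm{Bin}(N,p)$ have TV tending to zero for each fixed $x$. By dominated convergence, the full vectors of arrival counts have TV at most $2/k$ for large $N$. Given these counts, the views have the same distribution. ∎

### D.2 Proof of Theorem 4

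Let $p=\log(1/\varepsilon)/(8\log k)\le1/16$ and $\beta=\frac12\log(1/\varepsilon)$. Then $\beta(1/p-1)\ge\beta/(2p)=2\log k$. For small $\varepsilon_0$, we also have $\beta\ge1$ and $\kappa\ge4\varepsilon$, so Lemma 3 applies.

On $V_1$, a forecast must be at least $1/\alpha$. Since $\varepsilon k\ge\sqrt k$, the pool $V_0$ has more than $\varepsilon k$ empty locations with probability $1-o(1)$. In that case $d^*_{k_\varepsilon}=0$, and a forecast must be zero.

A successful algorithm would therefore output a positive number with probability at least $2/3$ on $V_1$ and at most $1/3+o(1)$ on $V_0$. This contradicts Lemma 3. ∎

### D.3 Proof of Theorem 5

**Reduction.** Write $\mathrm{ind}$ for the independence number. Suppose a graph $B$ on $k$ vertices has two properties:

(i) $\mathrm{ind}(B)<(1-\varepsilon)k/2$;

(ii) if each vertex is kept independently with probability $1-(1-p)^2$, the kept vertices induce a forest with probability at least $9/10$.

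Define two pools on the pairs $(x,a)$, where $x$ is a vertex of $B$ and $a\in\mathbb Z_2$. For each edge $xy$, the first pool puts $(x,a)$ and $(y,a)$ at distance 1. The second puts $(x,a)$ and $(y,a+1)$ at distance 1. All other distances are 2.

By (i), the first pool has $d^*_{k_\varepsilon}=1$. The second has $d_k^*=2$. Since $\alpha<2$, no number is a forecast for both.

Condition on the set $X$ of vertices with at least one copy arrived by time $p$. If $X$ induces a forest, choose a proper coloring $\chi:X\to\mathbb Z_2$. The map $(x,a)\mapsto(x,a+\chi(x))$ is an isometry between the two pools restricted to $X\times\mathbb Z_2$. It preserves the conditional law of the arrival times. By (ii), the views have TV at most $1/10$, so the forecast is impossible.

**Base graph.** Given $\eta>0$, choose a constant $c$ such that $G(n,c/n)$ has independence number below $\eta n$ with probability $1-o(1)$. A union bound over the $2^n$ vertex sets shows that such a $c$ exists. With probability $1-o(1)$, the graph also has at most $cn$ edges.

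The expected number of cycles of length $j$ is at most $c^j$. With $q=1/(4c)$, the sum of $q^{\mathrm{length}}$ over all cycles thus has mean at most $\sum_{j\ge3}4^{-j}=1/48$. By Markov's inequality, for all large $n$ there is a graph $B_0$ on $n$ vertices with
$$\mathrm{ind}(B_0)<\eta n,\qquad m\le cn\text{ edges},\qquad\sum_{\text{cycles}}q^{\mathrm{length}}\le\tfrac1{10}.$$

**Part (b).** Take $\eta=(1-\varepsilon)/2$, $n=k$, $B=B_0$ and $p=q/2$. Each vertex is kept with probability at most $q$, so (i) and (ii) hold.

**Part (a).** Take $\eta=1/4$, choose $\ell\ge1$ with $(1-(1-p)^2)^{2\ell}\le q$, and let $n=\lfloor k/(1+2\ell c)\rfloor$. Subdivide every edge of $B_0$ by $2\ell$ new vertices. Add disjoint edges and at most one isolated vertex to obtain a graph $B$ with exactly $k$ vertices. A subdivided edge is kept entirely with probability at most $q$, which gives (ii).

An independent set contains at most $\ell$ interior vertices of each subdivided edge, and at most $\ell-1$ if it contains both ends. A set of $s$ vertices spanning $t$ edges of $B_0$ satisfies $s-t\le\mathrm{ind}(B_0)$. Therefore
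$$\mathrm{ind}(B)\le\frac n4+\ell m+\frac{k-n-2\ell m+1}2=\frac{k+1}2-\frac n4.$$
For large $k$, this gives (i) with $\varepsilon=1/(4(1+2\ell c))$. ∎

## Appendix E: Proof of Theorem 6

Here, *using radius $r$* means accepting $x$ if $d(x,A)\ge r$, where $A$ is the set accepted so far. The diversity of $A$ is at least the smallest radius used. We analyze the rules without the limit of $k$ elements, since stopping at $k$ preserves the claims.

### E.1 Factor $2+\gamma$

Put $\varepsilon=1/\log k$, $p=c_0\log\log k/\log k$, $m=\lceil2/\gamma\rceil$ and $\sigma=(m+2)p$. We may assume $\sigma\le1/10$, as otherwise the claimed size bound is vacuous for a suitable constant.

**The rule.** Reject everything until time $p$, and compute a $(2,\varepsilon)$-forecast $\hat d$. In round $i=0,\dots,m$, which occupies the interval $((i+1)p,(i+2)p]$, use radius $r_i=2^{-i/m}\hat d$.

Let $Z_i$ be the size that $A$ would reach if $r_i$ were kept until time 1. Given the past, this continuation is a greedy process. Its vertices are the unarrived elements at distance at least $r_i$ from $A$, and its edges are the pairs at distance below $r_i$. By the end of the round, Theorem 2 supplies $\hat Z_i$ with
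$$|\hat Z_i-Z_i|\le\varepsilon\max\{Z_i,k\}.$$
If $\hat Z_i\ge(1-2\sigma-\varepsilon)k$ or $i=m$, keep $r_i$ until the end. Otherwise, start the next round.

**Analysis.** Fix optimal sets $O$ and $O'$ of sizes $k$ and $k_\varepsilon$. With probability $1-o(1)$, all forecasts are correct, and at least a $1-2\sigma$ fraction of each of these sets arrives after time $\sigma$.

If $r_i$ is kept, each of these late elements is accepted or lies at distance below $r_i$ from an accepted element. Elements at distance at least $2r_i$ cannot share this representative. Thus
$$2r_i\le d_k^*\ \Rightarrow\ Z_i\ge(1-2\sigma)k,\qquad2r_i\le d^*_{k_\varepsilon}\ \Rightarrow\ Z_i\ge(1-2\sigma)k_\varepsilon. \tag{8}$$

We have $r_0\ge d_k^*/2$. If the rule leaves round $i$, then $Z_i<(1-2\sigma)k$, so (8) gives $r_i>d_k^*/2$. Since $2^{1/m}\le1+\gamma/2$, it follows that $r_{i+1}>d_k^*/(2+\gamma)$. This proves the diversity bound.

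If the rule keeps $r_i$ with $i<m$, then $Z_i\ge(1-2\sigma-2\varepsilon)k$. If it reaches $i=m$, then $2r_m=\hat d\le d^*_{k_\varepsilon}$, and (8) applies. In both cases, $O(\sigma k)$ elements are missing. ∎

### E.2 Factor 16

Put $\tau=c_0\log2/\log k$ and $m=\lceil\log_2\log k\rceil$. For $1\le j\le m$, put $n_j=\lceil(1-2^{-j})k\rceil$ and $D_j=d^*_{n_j}$.

**The rule.** At each time $j\tau$ with $1\le j\le m$, compute a $(2,2^{-j})$-forecast, and let $R_j$ be the minimum of the forecasts so far. Phase $j<m$ is the interval $(j\tau,(j+1)\tau]$, and phase $m$ is $(m\tau,1]$. Reject everything in phase 0, and use radius $R_j/8$ in phase $j\ge1$.

**Analysis.** With probability at least $1-m/k$, we have $d_k^*/2\le R_j\le D_j$ for all $j$. The diversity is then at least $d_k^*/16$.

Fix a run of GMM on the whole pool, and let $O_j$ be its first $n_j$ picks. By Proposition 1, $\mathrm{div}(O_j)\ge D_j/2$. Put $B_0=O_m$, and for $1\le j\le m$ let
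$$B_j=(O_m\setminus O_j)\ \cup\ \{x\in O_j:\ d(x,O_m\setminus O_j)<D_j/4\}.$$
Any point is at distance below $D_j/4$ from at most one element of $O_j$. Hence $|B_j|\le2^{1-j}k$, and $B_m=\emptyset$.

Call $x\in O_m$ *bad* if it arrives in a phase $j$ with $x\in B_j$, and *good* otherwise. The sets $B_j$ are deterministic, so these events are independent. The expected number of bad elements is at most $\tau\sum_j|B_j|\le3\tau k$. By Chernoff's bound, there are at most $6\tau k$ with probability $1-o(1)$.

Map each good element to itself if it is accepted, and otherwise to an accepted element that caused its rejection. Suppose two good elements $x,y$, from phases $j\le j'$, have the same image. At least one of them was rejected, so $d(x,y)<R_j/4\le D_j/4$.

Since $x$ is good, $x\in O_j$. If $y\in O_j$, this contradicts $\mathrm{div}(O_j)\ge D_j/2$. If $y\notin O_j$, then $x\in B_j$, which is also a contradiction. The map is therefore injective, and
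$$|A|\ge n_m-6\tau k=k-O(k/\log k).\qquad∎$$

### E.3 Lower Bound

Apply Lemma 3 with $\beta=1$, $\kappa=1/(9e)$ and $p=1/(1+2\log k)$. Add $s=\lceil\kappa k+k^{2/3}\rceil$ *extra* points to both pools. They are at distance $1/(2\alpha)$ from each other and from location $k$, and at distance 1 from the other locations. The views at time $p$ still have TV at most $2/k$.

Suppose a rule succeeds with probability at least $2/3$ on every pool. The enlarged $V_1$ has $d_k^*=1$, so a successful run accepts at most one extra point. Hence, on the enlarged $V_0$, the rule accepts at most one extra point by time $p$ with probability at least $2/3-2/k$.

With probability $1-o(1)$, the enlarged $V_0$ has between $k$ and $k+2k^{2/3}$ distinct points, and at least $ps/2$ extra points arrive by time $p$. Then $d_k^*>0$, so a successful output contains no duplicates. If at most one of these early extra points was accepted, such an output has size at most
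$$k+2k^{2/3}-ps/2+1<k-\frac k{200\log k}$$
for large $k$. The rule thus succeeds with probability at most $1/3+o(1)$, a contradiction. ∎

## Appendix F: Proof of Corollary 1

Consider the greedy process with radius $r$ on $N=\lceil40k/\varepsilon\rceil$ independent samples. In the first case of the corollary, $K(1)\le k$.

In the second case, put $k'=\lfloor(1+\varepsilon/2)k\rfloor$. Any $k'$ balls of radius $r$ miss mass more than $\varepsilon/2$. Indeed, we can split their union into $k'$ disjoint cells, one inside each ball, and dropping the $k'-k$ lightest cells loses mass at most $\varepsilon/2$.

The expected number of samples needed for $k'+1$ acceptances is therefore at most $2(k'+1)/\varepsilon\le4k/\varepsilon$. By Markov's inequality, $K(1)>(1+\varepsilon/2)k$ with probability at least $9/10$.

Let $p=c_0\log(8/\varepsilon)/\log k$. If $p>1$, drawing all $N$ samples and computing $K(1)$ is within the claimed bound. Otherwise, compute $\hat K$ from Theorem 2 with accuracy $\varepsilon/8$, and report the first case if $\hat K\le(1+\varepsilon/4)k$. When the estimate is accurate, this separates the two cases, because
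$$1+\varepsilon/8<1+\varepsilon/4<(1-\varepsilon/8)(1+\varepsilon/2).$$

Only the $\mathrm{Bin}(N,p)$ samples that arrive by time $p$ are drawn. We abort if there are more than $10pN$ of them, which has probability at most $1/10$. The total error probability is at most $1/5+k^{-10}<1/3$. ∎
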